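\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem*{Thm*}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Asm}[Thm]{Assumption}
\theoremstyle{remark}
\newtheorem{Rmk}[Thm]{Remark}

\def\cB{{\mathcal B}}
\def\cE{{\mathcal E}}
\def\cF{{\mathcal F}}
\def\cG{{\mathcal G}}
\def\cJ{{\mathcal J}}
\def\cT{{\mathcal T}}
\def\cU{{\mathcal U}}
\def\cX{{\mathcal X}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\eps{\epsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\Proj}{\mathrm{Proj}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Convergence Proof for Bandit Learning\\ of Markov Perfect Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

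\begin{document}
\maketitle

\begin{abstract}
\noindent
H\"ofer and Soner showed that, in a strongly monotone discounted Markov game with a small time step, agents who see only the state and their own rewards can learn the unique stationary Markov perfect equilibrium, almost surely and with mean-squared error $O(n^{-1/2})$. We give a simpler proof under the same assumptions. Both conclusions follow from one inequality: the expected supremum of all future squared errors contracts over blocks of iterations, up to a vanishing remainder. The argument uses only second moments, and it gives the rate with this supremum inside the expectation.
\end{abstract}

\section{Introduction}

We revisit the decentralized algorithm of H\"ofer and Soner \cite{HS} for general-sum Markov games with continuous actions. Along a single trajectory, each agent improves a policy table using Spall's one-point gradient estimate \cite{Spall} and averages observed payoffs into a value table. The main result of \cite{HS} has three parts: the game has exactly one stationary Markov perfect equilibrium (MPE), the tables converge to it almost surely, and suitable step sizes give a mean-squared error of order $n^{-1/2}$. For static games, convergence was proved by Bravo, Leslie, and Mertikopoulos \cite{BLM}, and this rate by Drusvyatskiy, Fazel, and Ratliff \cite{DFR}.

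The only proof we know, that of \cite{HS}, has a separate argument for each part. Existence combines Brouwer's theorem for the one-step games with Banach's theorem for the values. Almost-sure convergence applies the Robbins--Siegmund lemma to the stopped squared distance from a ball, and uses the outcome once for the policies and once for the values. The rate requires a new Lyapunov function, the sum of the $p$-th powers of the errors for a large $p$, and a comparison of its visited part with the whole sum.

We prove all three parts with one weighted maximum norm on policy--value pairs. Existence and uniqueness take a single application of Banach's theorem. For learning, let $\cE_k$ be the error at iteration $k$ in this norm, and consider
$$
Z_m:=\sup_{k\ge m}\cE_k^2 .
$$
After time $m$, the influence of the other table entries on a given entry is bounded in terms of $Z_m$, which does not depend on the current iteration. Each squared error therefore obeys a scalar linear inequality, which we solve path by path. Taking expectations only at the end gives
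$$
\E[Z_n]\le\theta\,\E[Z_m]+K\eps_m^2,\qquad \theta<1,\quad \eps_m\to0,
$$
as soon as the step sizes between $m$ and $n$ add up to a fixed constant. Hence $\E[Z_n]\to0$, which is almost-sure convergence. For step sizes of order $1/n$ one can take $m$ proportional to $n$, and the same inequality gives the rate. The only probabilistic tools are the inequalities of Doob and Chebyshev.

Several ingredients are borrowed. The estimates in Lemmas~\ref{lem:game} and~\ref{lem:gradient}, the relative weight of policy and value errors, and the drift bounds in Section~\ref{sec:convergence} come from \cite{HS}; we prove them again here. Solving a strongly monotone variational inequality by a contracting projected step is the method of Lions and Stampacchia \cite{LS}. Shrinking a maximum-norm bound over successive epochs goes back to the analysis of $Q$-learning by Tsitsiklis \cite{T94}, and was made quantitative by Even-Dar and Mansour \cite{EM}. Controlling noise through its partial sums is classical in stochastic approximation \cite{KC,WCK}.

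Among finite-time analyses, the closest to ours is that of Qu and Wierman \cite{QW}. They unroll an asynchronous recursion with random weights, as we do, and obtain high-probability bounds with a logarithmic factor. Chen \emph{et al.}~\cite{CMSS} get mean-square bounds by smoothing the norm, and Chandak \cite{Chandak} avoids smoothing for synchronous iterations by subtracting an averaged noise sequence. These results concern unprojected iterations of a contraction with one step-size sequence. Here the policy step is projected and biased, its noise has diverging variance, and the two step-size sequences may be unrelated. Our contribution is the recursion for $\E[Z_m]$, which handles these features and both modes of convergence together. We do not revisit the queueing example or the episodic variant in \cite{HS}.

\subsection{Markov game and the Nash system}

The state space $\cX$ is finite and $h>0$ is the time step. Each agent $i\in[N]:=\{1,\ldots,N\}$ has a discount factor $\beta^i\in(0,1)$ and a compact convex action set $\cU^i\subset\R^{d_i}$. After a translation, every $\cU^i$ contains the closed ball of radius $\varrho_\star>0$ about the origin. When $a\in\cU:=\prod_i\cU^i$ is played in state $x$, the next state has law $\P(\cdot\mid x,a)$ and agent $i$ earns a reward with mean $hr^i(x,a)$. A strategy profile $\pi$ with actions $A_t$ has payoffs
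$$
J^i(x;\pi):=\E^\pi_x\Big[\sum_{t\ge0}(\beta^i)^t\,hr^i(X_t,A_t)\Big].
$$
A \emph{stationary MPE} is a pair $(\alpha,V)$, with $\alpha:\cX\to\cU$ and $V=J(\cdot\,;\alpha)$, such that no agent gains from a unilateral deviation, whatever the initial state.

Write $\mathsf P[f](x,a):=\sum_yf(y)\P(y\mid x,a)$ and, for $W:\cX\to\R^N$,
$$
Q^i[W]:=hr^i+\beta^i\mathsf P[W^i],\qquad
\Phi[W]:=\bigl(\nabla_{a^i}Q^i[W]\bigr)_{i=1}^N .
$$
The \emph{Nash system} for $(\alpha,V)$ requires, for all $i\in[N]$, $x\in\cX$, and $a\in\cU$,
\begin{gather}
V^i(x)=Q^i[V](x,\alpha(x)),\label{eq:value}\\
\ip{a-\alpha(x)}{\Phi[V](x,\alpha(x))}\le0.\label{eq:VI}
\end{gather}

\subsection{Algorithm}

Agent $i$ stores tables $\widehat\alpha^{i,n}:\cX\to\cU^i$ and $\widehat V^{i,n}:\cX\to\R$. Iteration $n\ge0$ of the algorithm of \cite{HS} starts in state $X_n$ and has parameters $\eta_n,\nu_n,\lambda_n,\delta_n$.

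\paragraph{Step 1. Act.} The agent draws a private direction $\Delta_n^i$ and plays
$A_n^i:=(1-\lambda_n)\widehat\alpha^{i,n}(X_n)+\delta_n\Delta_n^i$.

\paragraph{Step 2. Sample.} From its reward $\mathfrak R^i_{n+1}$ and the new state $X_{n+1}$ it computes
$$
\widetilde V^{i,n+1}:=\mathfrak R^i_{n+1}+\beta^i\widehat V^{i,n}(X_{n+1}),\qquad
\widehat D^{i,n+1}:=\frac{d_i}{\delta_n}\,\widetilde V^{i,n+1}\Delta_n^i .
$$

\paragraph{Step 3. Update.} Only the entries at $X_n$ change:
\begin{align*}
\widehat\alpha^{i,n+1}(X_n)&:=\Proj_{\cU^i}\bigl(\widehat\alpha^{i,n}(X_n)+\eta_n\widehat D^{i,n+1}\bigr),\\
\widehat V^{i,n+1}(X_n)&:=(1-\nu_n)\widehat V^{i,n}(X_n)+\nu_n\widetilde V^{i,n+1}.
\end{align*}

\begin{Thm*}[Main result, informal]
Under the assumptions of \cite{HS}, the stationary MPE exists, is unique, and is the almost-sure limit of the tables. With the step sizes used there for the rate, the largest squared error after iteration $n$ has expectation $O(n^{-1/2})$.
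\end{Thm*}

\paragraph{Organization.} Section~\ref{sec:results} gives the precise statements. Section~\ref{sec:prelim} records two routine lemmas, proved in the appendices, and establishes the key inequality. Sections~\ref{sec:mpe}--\ref{sec:rate} prove the three theorems in turn.

\paragraph{Notation.} Dropping the agent index denotes the joint vector. We write $\|\cdot\|$ for the Euclidean norm, $\|W\|_\infty:=\max_{i,x}|W^i(x)|$, and $\|\alpha\|_{\infty,2}:=\max_x\|\alpha(x)\|$. The letter $K$ stands for finite deterministic constants, not always the same, that do not depend on any iteration index.

\section{Assumptions and results}
\label{sec:results}

All assumptions are those of \cite{HS}.

\subsection{Assumptions on the game}

\begin{Asm}[Rewards]\label{asm:rewards}
Each $r^i(x,\cdot)$ is of class $C^1$, with $|r^i|\le C_r$ and $\|\nabla_ar^i\|\le L_r$. The field $F:=(\nabla_{a^i}r^i)_{i=1}^N$ is $L_F$-Lipschitz in $a$ and, for some $\mu>0$,
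$$
\ip{F(x,a)-F(x,b)}{a-b}\le-\mu\|a-b\|^2,\qquad x\in\cX,\ a,b\in\cU.
$$
Realized rewards are at most $hC_r$ in absolute value.
\end{Asm}

\begin{Asm}[Transition kernel]\label{asm:transition}
Each map $a\mapsto\P(\cdot\mid x,a)$ is of class $C^2$. With $D_i$ the derivative in $a^i$, we have, for all $i,j,x,a$ and all directions $v^i,v^j$,
$$
\|D_i\P(\cdot\mid x,a)[v^i]\|_1\le hc_1\|v^i\|,\qquad
\|D^2_{ji}\P(\cdot\mid x,a)[v^j,v^i]\|_1\le h^2c_2\|v^j\|\|v^i\|.
$$
\end{Asm}

Let $\cB$ be the set of tables $W$ with $|W^i(x)|\le hC_r/(1-\beta^i)$ for all $i,x$. Put $\beta_\star:=\max_i\beta^i$ and
$$
M_\star:=\frac{hC_r}{1-\beta_\star},\quad
\mu_h:=h\mu-h^2\beta_\star Nc_2M_\star,\quad
L_\star:=h\beta_\star\sqrt N c_1,\quad
L_h:=hL_r+L_\star M_\star .
$$

\begin{Asm}[Time step]\label{asm:gap}
$\mu_h>0$ and $\kappa_h:=\beta_\star+L_hL_\star/\mu_h<1$.
\end{Asm}

Throughout, we fix $s>0$ and $q\in(0,1)$ such that
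\begin{equation}\label{eq:sq}
L_\star\le q\mu_hs,\qquad \beta_\star+L_hs\le q .
\end{equation}
One choice is $q=\sqrt{\kappa_h}$ and $s=(q-\beta_\star)/L_h$, because $q(q-\beta_\star)\ge\kappa_h-\beta_\star=L_hL_\star/\mu_h$. We measure policy--value pairs by
$$
\|(\alpha,W)\|_s:=\max\bigl\{\|\alpha\|_{\infty,2}/s,\ \|W\|_\infty\bigr\}.
$$

\subsection{Assumptions on the algorithm}

Set $\cF_0:=\sigma(X_0)$, $\cG_n:=\cF_n\vee\sigma(\Delta_n)$, and $\cF_{n+1}:=\cG_n\vee\sigma(\mathfrak R_{n+1},X_{n+1})$. The initial tables are deterministic, with $\widehat\alpha^0(x)\in\cU$ and $\|\widehat V^0\|_\infty\le\overline M$ for some $\overline M\ge M_\star$.

\begin{Asm}[Observations and numerical sequences]\label{asm:observations}
Given $\cG_n$, the state $X_{n+1}$ has law $\P(\cdot\mid X_n,A_n)$ and $\mathfrak R^i_{n+1}$ has mean $hr^i(X_n,A_n)$. Given $\cF_n$, the directions $\Delta^1_n,\ldots,\Delta_n^N$ are independent, and $\Delta_n^i$ has mean zero, covariance $I_{d_i}/d_i$, and norm at most one. The parameters are deterministic and positive, with $\nu_n,\lambda_n\le1$, $\delta_n\le\varrho_\star\lambda_n$, $\lambda_n\to0$, and
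$$
\sum_n\eta_n=\sum_n\nu_n=\infty,\qquad \sum_n\Big(\frac{\eta_n^2}{\delta_n^2}+\nu_n^2\Big)<\infty .
$$
\end{Asm}

The action $A_n^i$ lies in $\cU^i$, being a convex combination of $\widehat\alpha^{i,n}(X_n)$ and $\delta_n\Delta_n^i/\lambda_n$.

\begin{Asm}[Exploration]\label{asm:exploration}
For some $\zeta>0$, all transition probabilities $\P(y\mid x,a)$ are at least $\zeta$.
\end{Asm}

\subsection{Main results}

The following are the three theorems of \cite[Section~2.3]{HS}, the last in a stronger form.

\begin{Thm}[Existence and uniqueness]\label{thm:mpe}
Let Assumptions~\ref{asm:rewards}--\ref{asm:gap} hold. The game has exactly one stationary MPE $(\alpha^\star,V^\star)$. This pair is the only solution of \eqref{eq:value}--\eqref{eq:VI}, and $V^\star\in\cB$.
\end{Thm}

\begin{Thm}[Almost-sure convergence]\label{thm:convergence}
Let Assumptions~\ref{asm:rewards}--\ref{asm:exploration} hold. Then, almost surely,
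$$
\|\widehat\alpha^n-\alpha^\star\|_{\infty,2}+\|\widehat V^n-V^\star\|_\infty+\|A_n-\alpha^\star(X_n)\|\longrightarrow0 .
$$
\end{Thm}

\begin{Thm}[Convergence rate]\label{thm:rate}
Suppose in addition that, for all large $n$,
$$
\eta_n=\frac{\omega}{\mu_hn},\qquad\nu_n=\frac\omega n,\qquad
\delta_n=\frac{\delta_\circ}{n^{1/4}},\qquad\lambda_n=\frac{\lambda_\circ}{n^{1/4}},
$$
where $0<\delta_\circ\le\varrho_\star\lambda_\circ$ and $\omega>\omega_\star:=1/(\zeta(1-q))$. Then, for all $n\ge1$,
\begin{equation}\label{eq:rate}
\E\Big[\sup_{k\ge n}\Big(\|\widehat\alpha^k-\alpha^\star\|_{\infty,2}^2+\|\widehat V^k-V^\star\|_\infty^2+\|A_k-\alpha^\star(X_k)\|^2\Big)\Big]\le\frac K{\sqrt n}.
\end{equation}
In particular, $\sum_x\E\bigl[\|\widehat\alpha^n(x)-\alpha^\star(x)\|^2+\|\widehat V^n(x)-V^\star(x)\|^2\bigr]\le K/\sqrt n$.
\end{Thm}

The bound in \cite{HS} is for $k=n$ only. The constants $s_\star,q_\star$ chosen in \cite[Section~7]{HS} satisfy \eqref{eq:sq}, and with them $\omega_\star$ is exactly the threshold obtained there.

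\section{Preliminaries}
\label{sec:prelim}

\begin{Lem}[One-step games]\label{lem:game}
Under Assumptions~\ref{asm:rewards} and~\ref{asm:transition}, for all $W,W':\cX\to\R^N$, $x\in\cX$, and $a,b\in\cU$,
\begin{align}
\|\Phi[W](x,a)-\Phi[W](x,b)\|&\le\bigl(hL_F+h^2\beta_\star Nc_2\|W\|_\infty\bigr)\|a-b\|,\label{eq:lip-a}\\
\|\Phi[W'](x,a)-\Phi[W](x,a)\|&\le L_\star\|W'-W\|_\infty.\label{eq:lip-W}
\end{align}
If $W\in\cB$, then also
\begin{align}
\ip{\Phi[W](x,a)-\Phi[W](x,b)}{a-b}&\le-\mu_h\|a-b\|^2,\label{eq:monotone}\\
|Q^i[W'](x,a)-Q^i[W](x,b)|&\le\beta_\star\|W'-W\|_\infty+L_h\|a-b\|.\label{eq:lip-Q}
\end{align}
\end{Lem}

\begin{Lem}[Samples]\label{lem:gradient}
Under Assumptions~\ref{asm:rewards}, \ref{asm:transition}, and~\ref{asm:observations}, for all $n$ and $i$,
\begin{gather}
\|\widehat V^n\|_\infty,\ |\widetilde V^{i,n+1}|\le\overline M,\qquad
\|\widehat D^{n+1}\|\le K/\delta_n,\qquad
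\|A_n-\widehat\alpha^n(X_n)\|\le K\lambda_n,\label{eq:bounds}\\
\E[\widetilde V^{i,n+1}\mid\cG_n]=Q^i[\widehat V^n](X_n,A_n),\label{eq:mean-V}\\
\bigl\|\E[\widehat D^{n+1}\mid\cF_n]-\Phi[\widehat V^n](X_n,\widehat\alpha^n(X_n))\bigr\|\le K\lambda_n.\label{eq:mean-D}
\end{gather}
\end{Lem}

We now come to the key inequality, which makes no reference to the game. Let $(\cF_n)$ be a filtration and $\cJ$ a finite set of entries. Each entry $j$ has an $\cF_n$-measurable error vector $e_n^j$, an $\cF_n$-measurable visit indicator $I_n^j\in\{0,1\}$, an $\cF_{n+1}$-measurable update direction $H_{n+1}^j$, and a deterministic step size $g_n^j>0$. Let $\lambda_n,\sigma_n\ge0$ be deterministic, with $\lambda_n\to0$ and $\sum_n\sigma_n^2<\infty$. Define
$$
\cE_n:=\max_{j\in\cJ}\|e_n^j\|,\qquad
Z_m:=\sup_{k\ge m}\cE_k^2,\qquad
z_m:=\E[Z_m],\qquad
\eps_m^2:=\sup_{k\ge m}\lambda_k^2+\sum_{k\ge m}\sigma_k^2 .
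$$

\begin{Prop}[Contraction of the future error]\label{prop:key}
Let $q\in(0,1)$ and $\zeta,C>0$. Suppose that, for all $n$ and $j$,
\begin{gather}
\|e_{n+1}^j\|\le\|e_n^j+g_n^jI_n^jH_{n+1}^j\|,\label{eq:update}\\
\cE_n\le C,\qquad g_n^j\bigl(1+\|H_{n+1}^j\|\bigr)\le C\sigma_n,\qquad\E[I_{n+1}^j\mid\cF_n]\ge\zeta,\label{eq:size}\\
\ip{e_n^j}{\E[H_{n+1}^j\mid\cF_n]}\le-\|e_n^j\|^2+\cE_n(q\cE_n+C\lambda_n)\qquad\text{on }\{I_n^j=1\}.\label{eq:drift}
\end{gather}
Then there are $m_0$ and $K$ such that
\begin{equation}\label{eq:key}
z_n\le\frac{1+q}2\,z_m+K\eps_m^2
\qquad\text{whenever}\quad n>m\ge m_0\quad\text{and}\quad\zeta\min_{j}\sum_{k=m}^{n-1}g_k^j\ge1 .
\end{equation}
\end{Prop}

\begin{proof}
Choose $m_0\ge1$ so that $2g_k^j\le1$ for all $j$ and $k\ge m_0$. Take $m,n$ as in \eqref{eq:key}. We fix an entry $j$ and omit it from the notation.

\paragraph{Step 1: A scalar inequality.}
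Put
$$
u_k:=\|e_k\|^2,\qquad\gamma_k:=2g_kI_k,\qquad
\xi_{k+1}:=\gamma_k\ip{e_k}{H_{k+1}-\E[H_{k+1}\mid\cF_k]}.
$$
Square \eqref{eq:update} and insert \eqref{eq:size} and \eqref{eq:drift}. For $k\ge m$ this gives
\begin{equation}\label{eq:scalar}
u_{k+1}\le(1-\gamma_k)u_k+\gamma_k\bigl(qZ_m+C\eps_m\sqrt{Z_m}\bigr)+\xi_{k+1}+C^2\sigma_k^2 .
\end{equation}
The sums $S_k:=\xi_{m+1}+\cdots+\xi_k$ form a martingale with $S_m=0$. Let $S^*:=\sup_{k\ge m}|S_k|$ and $\Gamma:=\sum_{k=m}^{n-1}\gamma_k$.

\paragraph{Step 2: Pathwise solution.}
Fix $\ell\ge n$ and set $w_k:=\prod_{t=k}^{\ell-1}(1-\gamma_t)$. Then $0\le w_m\le\cdots\le w_\ell=1$ and $\gamma_kw_{k+1}=w_{k+1}-w_k$. Summation by parts gives
$$
\sum_{k=m}^{\ell-1}w_{k+1}\xi_{k+1}=S_\ell-\sum_{k=m}^{\ell-1}(w_{k+1}-w_k)S_k\le2S^* .
$$
Multiplying \eqref{eq:scalar} by $w_{k+1}$ and summing over $m\le k<\ell$, we therefore find
$$
u_\ell\le w_mu_m+(1-w_m)qZ_m+C\eps_m\sqrt{Z_m}+2S^*+C^2\eps_m^2 .
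$$
Here $u_m\le Z_m\le C^2$ and $w_m\le\exp(-\Gamma)\le\frac25+\one_{\{\Gamma<1\}}$. Taking the supremum over $\ell\ge n$ and over the entries yields
\begin{equation}\label{eq:pathwise}
Z_n\le\bigl(q+\tfrac25(1-q)\bigr)Z_m+C\eps_m\sqrt{Z_m}+C^2\eps_m^2
+\sum_{j\in\cJ}\bigl(2S^{*,j}+C^2\one_{\{\Gamma^j<1\}}\bigr).
\end{equation}
This computation is pathwise, so it does not matter that $Z_m$ and $w_k$ depend on the future.

\paragraph{Step 3: Expectations.}
Since $|\xi_{k+1}|\le4C\sigma_k\cE_k$, Doob's $L^2$ inequality gives
$$
\E[S^*]^2\le\E[(S^*)^2]\le4\sum_{k\ge m}\E[\xi_{k+1}^2]\le64C^2\eps_m^2z_m .
$$
Next let $Y:=2\sum_{k=m}^{n-1}g_k\bigl(I_k-\E[I_k\mid\cF_{k-1}]\bigr)$, a sum of orthogonal terms. The choice of $m,n$ ensures that $\Gamma\ge2+Y$, so Chebyshev's inequality gives
$$
\P(\Gamma<1)\le\E[Y^2]\le4\sum_{k\ge m}g_k^2\le4C^2\eps_m^2 .
$$
As $\E[\sqrt{Z_m}]\le\sqrt{z_m}$, it follows from \eqref{eq:pathwise} that
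$$
z_n\le\bigl(q+\tfrac25(1-q)\bigr)z_m+K\eps_m\sqrt{z_m}+K\eps_m^2 .
$$
The middle term is at most $\frac1{10}(1-q)z_m$ plus a constant multiple of $\eps_m^2$, and \eqref{eq:key} follows.
\end{proof}

\section{Existence and uniqueness of the MPE}
\label{sec:mpe}

\begin{proof}[Proof of Theorem~\ref{thm:mpe}]
We first reduce the theorem to the Nash system and then solve the system.

\paragraph{Step 1: Verification.}
For every table $V$ and strategy profile $\pi$, telescoping gives
\begin{equation}\label{eq:telescope}
J^i(x;\pi)-V^i(x)=\E_x^\pi\Big[\sum_{t\ge0}(\beta^i)^t\bigl(Q^i[V](X_t,A_t)-V^i(X_t)\bigr)\Big].
\end{equation}
By this identity and the Markov property, \eqref{eq:value} holds if and only if $V=J(\cdot\,;\alpha)$, and then $V\in\cB$. Assume this. If $\alpha^i(x)$ maximizes $Q^i[V](x,(\cdot\,,\alpha^{-i}(x)))$ for every $x$, then \eqref{eq:telescope} is nonpositive for every deviation of agent $i$. If it fails to do so at some $x$, then switching to a better action at that state makes \eqref{eq:telescope} positive. Thus $(\alpha,V)$ is an MPE exactly when all the $\alpha^i(x)$ are maximizers. The maximized functions are concave by \eqref{eq:monotone}, and their first-order conditions together are \eqref{eq:VI}.

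\paragraph{Step 2: Contraction.}
For any $\tau>0$, the solutions of the Nash system are the fixed points of
$$
\cT(\alpha,W)(x):=\Big(\Proj_\cU\bigl(\alpha(x)+\tau\Phi[W](x,\alpha(x))\bigr),\ Q[W](x,\alpha(x))\Big),
$$
which maps the closed set $\cU^\cX\times\cB$ into itself. Let $L$ be the constant in \eqref{eq:lip-a} for $\|W\|_\infty=M_\star$. Expanding the square and using \eqref{eq:monotone}, we see that $a\mapsto a+\tau\Phi[W](x,a)$ has Lipschitz constant at most
$$
(1-2\tau\mu_h+\tau^2L^2)^{1/2}\le1-\tau\mu_h+\tau^2L^2/2 .
$$
Take two pairs at distance $D$ in $\|\cdot\|_s$. By \eqref{eq:lip-W} and \eqref{eq:sq}, the policy components of their images differ by at most
$$
(1-\tau\mu_h+\tau^2L^2/2)\,sD+\tau L_\star D\le\bigl(1-\tau\mu_h(1-q)+\tau^2L^2/2\bigr)\,sD .
$$
By \eqref{eq:lip-Q}, the value components differ by at most $(\beta_\star+L_hs)D\le qD$. So $\cT$ is a contraction for small $\tau$, and Banach's theorem gives exactly one fixed point.
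\end{proof}

\section{Convergence proof}
\label{sec:convergence}

\begin{proof}[Proof of Theorem~\ref{thm:convergence}]
We apply Proposition~\ref{prop:key} with $\sigma_n:=\eta_n/\delta_n+\nu_n$. Each state $x$ contributes one policy entry and $N$ value entries, all with $I_n=\one_{\{X_n=x\}}$:
$$
\renewcommand{\arraystretch}{1.4}
\begin{array}{l|c|c|c}
\text{entry}&e_n&g_n&H_{n+1}\\\hline
\text{policy}&(\widehat\alpha^n(x)-\alpha^\star(x))/s&\mu_h\eta_n&\widehat D^{n+1}/(\mu_hs)\\
\text{value of agent }i&\widehat V^{i,n}(x)-V^{i,\star}(x)&\nu_n&\widetilde V^{i,n+1}-\widehat V^{i,n}(x)
\end{array}
$$
Thus $\cE_n=\|(\widehat\alpha^n-\alpha^\star,\widehat V^n-V^\star)\|_s$, and \eqref{eq:bounds} gives
\begin{equation}\label{eq:action}
\|A_n-\alpha^\star(X_n)\|\le s\cE_n+K\lambda_n .
\end{equation}
Condition \eqref{eq:update} holds because $\Proj_\cU$ is nonexpansive and fixes $\alpha^\star(x)$. Condition \eqref{eq:size} follows from \eqref{eq:bounds}, the compactness of $\cU$, the bound $\delta_n\le\varrho_\star$, and Assumption~\ref{asm:exploration}. We check \eqref{eq:drift} on $\{X_n=x\}$.

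\paragraph{Step 1: Policy entries.}
Let $a:=\widehat\alpha^n(x)$, so that $a-\alpha^\star(x)=se_n$. By \eqref{eq:VI} and \eqref{eq:monotone}, we have $\ip{se_n}{\Phi[V^\star](x,a)}\le-\mu_hs^2\|e_n\|^2$. Hence \eqref{eq:mean-D} and \eqref{eq:lip-W} give
$$
\ip{se_n}{\E[\widehat D^{n+1}\mid\cF_n]}\le-\mu_hs^2\|e_n\|^2+s\cE_n(L_\star\cE_n+K\lambda_n).
$$
Dividing by $\mu_hs^2$ and using \eqref{eq:sq}, we obtain \eqref{eq:drift}.

\paragraph{Step 2: Value entries.}
By \eqref{eq:mean-V} and \eqref{eq:value},
$$
\E[H_{n+1}\mid\cG_n]=-e_n+\bigl(Q^i[\widehat V^n](x,A_n)-Q^i[V^\star](x,\alpha^\star(x))\bigr).
$$
By \eqref{eq:lip-Q}, \eqref{eq:action}, and \eqref{eq:sq}, the bracket is at most $q\cE_n+K\lambda_n$ in absolute value. Multiplying by $e_n$ and conditioning on $\cF_n$ gives \eqref{eq:drift}.

\paragraph{Step 3: Conclusion.}
The sequence $z_n$ decreases to a finite limit $z_\infty$. Since $\sum_k\eta_k=\sum_k\nu_k=\infty$, inequality \eqref{eq:key} applies to each $m\ge m_0$ and all large $n$. Letting $n\to\infty$ and then $m\to\infty$ gives $z_\infty\le\frac{1+q}2z_\infty$, so $z_\infty=0$. As $\E[\limsup_k\cE_k^2]\le z_m$ for every $m$, we conclude that $\cE_n\to0$ almost surely. Together with \eqref{eq:action}, this proves the theorem.
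\end{proof}

\section{Proof of the rate}
\label{sec:rate}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Now $g_k^j=\omega/k$ for all $j$ and all large $k$. Also $\lambda_k=O(k^{-1/4})$ and $\sigma_k=O(k^{-3/4})$, so $\eps_m^2\le K/\sqrt m$. Put $R:=\exp(1/(\zeta\omega))$ and $m:=\lfloor n/R\rfloor<n$. For large $n$ we have $\zeta\sum_{k=m}^{n-1}\omega/k\ge\zeta\omega\log(n/m)\ge1$, so \eqref{eq:key} applies. The assumption $\omega>\omega_\star$ gives
$$
\frac{1+q}2\sqrt R\le\exp\Big(-\frac{1-q}2+\frac1{2\zeta\omega}\Big)<1 .
$$
Multiply \eqref{eq:key} by $\sqrt n$. Since $n/m\to R$, there is $\theta<1$ such that
$$
\sqrt n\,z_n\le\theta\sqrt m\,z_m+K\qquad\text{for all large }n .
$$
By strong induction, $\sqrt n\,z_n$ is bounded. In view of \eqref{eq:action}, this proves \eqref{eq:rate}.
\end{proof}

\begin{Rmk}[Exploration in several steps]
The argument also justifies a relaxation of Assumption~\ref{asm:exploration} stated without proof in \cite[Remark~2.7]{HS}. Suppose only that, under any $T$ successive feedback profiles, all $T$-step transition probabilities are at least $\zeta$. Fix $y\in\cX$ and put $f_0:=\one_{\{y\}}$ and $f_{t+1}(x):=\min_a\mathsf P[f_t](x,a)$. The minimizers are feedback profiles, so $f_T\ge\zeta$, and induction on $t$ gives $\P(X_{k+t}=y\mid\cF_k)\ge f_t(X_k)$. In the proof of Proposition~\ref{prop:key}, take $m_0\ge T$ and define $Y$ with $\cF_{k-T}$ in place of $\cF_{k-1}$. Terms whose indices agree modulo $T$ are orthogonal, so the bound on $\E[Y^2]$ is multiplied by $T$. Nothing else changes, and Theorems~\ref{thm:convergence} and~\ref{thm:rate} hold with the same $\omega_\star$.
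\end{Rmk}

\appendix

\section{Proof of the one-step estimates}

\begin{proof}[Proof of Lemma~\ref{lem:game}]
Write $\Phi[W]=hF+G[W]$, where $G[W]:=(\beta^i\nabla_{a^i}\mathsf P[W^i])_{i=1}^N$ is linear in $W$. By Assumption~\ref{asm:transition}, every vector $\beta^i\nabla_{a^j}\mathsf P[W^i]$ has norm at most $h\beta_\star c_1\|W\|_\infty$. Both $G[W]$ and $\beta^i\nabla_a\mathsf P[W^i]$ consist of $N$ such vectors, so both have norm at most $L_\star\|W\|_\infty$. The first bound gives \eqref{eq:lip-W}. The second shows that $\|\nabla_aQ^i[W]\|\le L_h$ for $W\in\cB$. Since $|Q^i[W']-Q^i[W]|\le\beta_\star\|W'-W\|_\infty$, this gives \eqref{eq:lip-Q}.

The Jacobian of $G[W](x,\cdot)$ has $N\times N$ blocks, each of operator norm at most $h^2\beta_\star c_2\|W\|_\infty$. Hence $G[W](x,\cdot)$ is Lipschitz with constant $h^2\beta_\star Nc_2\|W\|_\infty$. Adding $hF$ gives \eqref{eq:lip-a} and \eqref{eq:monotone}.
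\end{proof}

\section{Proof of the sample estimates}

\begin{proof}[Proof of Lemma~\ref{lem:gradient}]
Since $hC_r+\beta_\star\overline M\le\overline M$ and the value update is a convex combination, the first bound in \eqref{eq:bounds} follows by induction. The other two follow from the definitions, as $\cU$ is bounded and $\delta_n\le\varrho_\star\lambda_n$. Assumption~\ref{asm:observations} gives \eqref{eq:mean-V} directly.

For \eqref{eq:mean-D}, fix $i$ and put $a:=\widehat\alpha^n(X_n)$ and $f:=Q^i[\widehat V^n](X_n,\cdot)$. Let $A'$ be $A_n$ with the term $\delta_n\Delta_n^i$ removed from its $i$-th component. The segment from $A'$ to $A_n$ lies in $\cU$, within distance $K\lambda_n$ of $a$. By \eqref{eq:lip-a} and \eqref{eq:bounds}, $\nabla_{a^i}f$ is $K$-Lipschitz, so the mean value theorem gives
$$
f(A_n)=f(A')+\delta_n\ip{\nabla_{a^i}f(a)}{\Delta_n^i}+\rho,\qquad|\rho|\le K\delta_n\lambda_n .
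$$
Multiply by $d_i\Delta_n^i/\delta_n$ and condition on $\cF_n$. The left side becomes $\E[\widehat D^{i,n+1}\mid\cF_n]$ by \eqref{eq:mean-V}. On the right, the first term vanishes because, given $\cF_n$, the direction $\Delta_n^i$ is centered and independent of $A'$. The second becomes $\nabla_{a^i}f(a)$ by the covariance assumption, and the third has norm at most $K\lambda_n$.
\end{proof}

\end{document}
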